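# On Safeguarded Model Predictive Funnel Control under Plant–Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive funnel control (MPFC) tunes the slope and the closing time of a funnel on a receding horizon. Göbel et al. proved that it steers an exactly modelled first-order system to zero if the output weight $Q$ is positive definite. We add a safeguard that leaves this nominal closed loop unchanged. We then prove asymptotic tracking, with no bound on the plant–model mismatch, for high-gain systems of any known relative degree with bounded disturbances and bounded-input bounded-state internal dynamics. Definiteness of $Q$ is relaxed to a sharp condition, which for the usual feedback laws reads $Q+R\succ0$, where $R$ is the input weight.

Suppose further that the outer funnel is bounded away from zero, that the optimization gap is at most quadratic in the error, and that the predictions use a locally Lipschitz control-affine model with known control direction. Then the safeguard acts only finitely often, the error is $O((1-h/H)^{t/h})$ for step size $h$ and horizon $H$, and the input is bounded if $R\succ0$. Examples show that this rate is attained and that the safeguard cannot be omitted.

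## 1 Introduction

This paper studies output tracking within prescribed error bounds by a controller with two levels:

- a funnel feedback, which keeps the error below the boundary $c(T-t)$;
- an optimizer, which uses a model to select a new pair $(c,T)$ at every sampling time.

The scheme is due to Göbel, Dennstädt, Lanza, Worthmann, Berger and Damm [1]. Their main theorem [1, Thm. 8] gives $y(t)\to0$ for $\dot y=f(y,u)$, provided that the model is exact and $Q\succ0$. It gives neither a rate nor a bound on the input. Higher relative degree, internal dynamics and tracking are listed there as future work.

**Funnel control** originates in [2] and needs only structural properties of the plant; see [3] for a general system class. It achieves asymptotic tracking if the funnel is prescribed to shrink to zero [3, 4], and exact tracking if the funnel closes in finite time [5]. In MPFC, however, the optimizer may reopen the funnel at each step. With a wrong model, this can prevent convergence (Example 13).

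**MPC** stability proofs usually rest on a decrease of the optimal cost, as in [6], whose argument is adapted in [1]. Semidefinite costs are treated by detectability conditions [7]. Recent results give asymptotic or exponential stability under a sufficiently small mismatch [8, 9]. Robust funnel MPC [10, 11] tolerates structural mismatch. It optimizes the input signal and guarantees that the error stays in a funnel whose radius is bounded away from zero.

We make two additions to the algorithm of [1]. A small funnel is reopened if the current one closes between sampling times. Also, once the measured cost contradicts the initial prediction, overly wide funnels are clipped. Neither addition changes the trajectories when the model is exact. Theorem 10 then improves [1, Thm. 8] as follows.

1. The error converges for every plant in a high-gain class with arbitrary relative degree, disturbances and stable internal dynamics, however poor the model is. For the usual feedback laws, $Q+R\succ0$ suffices.
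2. Under condition (A) below on the model, the outer funnel and the accuracy of the optimizer, clipping stops after finitely many steps. The error then decays by the asymptotic factor $1-h/H$ per step or faster, and the input is bounded if $R\succ0$.
3. Under (A), the exponential estimate holds without any clipping for initial errors up to a constant times $h/H$, uniformly over the plants.

Section 5 shows that the weight condition, the rate and the order $h/H$ are sharp, as is the accuracy required for a bounded input. The key step is Lemma 9: for $R\succ0$ and a small error of norm $s$, the optimizer opens the funnel beyond the error by an amount of exact order $s^2$. The upper bound yields the rate, and the lower bound yields the input bound.

Several ingredients are borrowed. The feedback and its barrier argument come from [3, 5], and the reduction to relative degree one follows [12, 13]. The clipped step is a contraction condition in the spirit of [14]. Testing a controller against measured costs is familiar from unfalsified control [15].

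**Nomenclature.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a symmetric matrix, $Q\succ0$ means positive definite, and $\lambda_{\min}(Q)$ is the least eigenvalue. The space $W^{r,\infty}$ consists of the functions with bounded weak derivatives of orders $0,\dots,r$. Solutions are understood in the sense of Carathéodory.

## 2 System class and control objective

The plant is
$$
y^{(r)}=f(z,u),\qquad \dot\eta=g(z),\qquad z=(d,x,\eta),\quad x=(y,\dot y,\dots,y^{(r-1)}),\tag{1}
$$
with $y(t),u(t)\in\mathbb R^m$ and given initial values $x(0),\eta(0)$. The maps $f,g$ are continuous, and the disturbance $d$ is measurable and bounded. Both $d$ and $\eta$ may be absent. The controller measures $x$.

**Definition 1 (System class $\mathcal S^r_N$).** Let $N\in\mathcal C(\mathbb R_{\ge0};\mathbb R)$. System (1) belongs to $\mathcal S^r_N$ if the following hold.

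(a) There is $\nu\in(0,1)$ such that, for every nonempty compact set $K$, the function
$$
\chi_K(s)=\min\{\langle v,f(z,-sv)\rangle \mid z\in K,\ \nu\le\|v\|\le1\}
$$
satisfies $\sup_{k\ge0}\chi_K(N(k))=\infty$.

(b) If $x$ is continuous and bounded on $[0,\omega)$, $\omega\le\infty$, then every solution of $\dot\eta=g(d,x,\eta)$ on $[0,\omega)$ is bounded.

For surjective $N$, such as $N(k)=k\cos k$, condition (a) is the high-gain property of [3]. The choice $N(k)=k$ corresponds to a known control direction. The systems of [1] are those with $r=1$, without $d$ and $\eta$, and with $f(0,0)=0$.

Given $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$, put $e=y-y_{\rm ref}$. The objective is
$$
\|e(t)\|<\psi(t)\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}e(t)=0.\tag{2}
$$
The outer funnel $\psi$ is continuous and positive, or $\psi\equiv\infty$, and $\|e(0)\|<\psi(0)$. If $r\ge2$, we also assume that $\psi(t)\exp(\kappa t)$ is nondecreasing for some $\kappa\ge0$. This holds for every Lipschitz function $\psi$ with $\inf\psi>0$.

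## 3 Control Methodology

Fix a horizon $H>0$ and an integer $n\ge2$, and set
$$
h=H/n,\qquad t_i=ih,\qquad \lambda=1-1/n.
$$

### 3.1 Auxiliary error

If $r=1$, put $\xi=e$, $\psi_1=\psi$ and $\varepsilon=1$. If $r\ge2$, put
$$
e_1=e,\qquad e_{j+1}=e_j+\varepsilon\dot e_j,\qquad \xi=e_r,\qquad \psi_j=(1-\varepsilon\kappa)^{j-1}\psi .
$$
Here $\varepsilon\in(0,H/2]$ is so small that $\varepsilon\kappa<1$ and $\|e_j(0)\|<\psi_j(0)$ for $j=1,\dots,r$. Such a choice exists, since $e_j(0)\to e(0)$ and $\psi_j(0)\to\psi(0)$ as $\varepsilon\to0$.

The vectors $(e_1,\dots,e_r)$ and $(e,\dots,e^{(r-1)})$ are related by an invertible linear map. Moreover,
$$
\dot\xi=\varepsilon^{r-1}f(z,u)+b,\tag{3}
$$
where $b$ is a fixed linear combination of $\dot e,\dots,e^{(r-1)}$ and $y_{\rm ref}^{(r)}$.

**Lemma 2.** *Consider a solution on $[0,\omega)$ of a system in $\mathcal S^r_N$.*

*(a) If $\|\xi\|<\psi_r$ on $[0,\omega)$, then $\|e\|<\psi$ on $[0,\omega)$.*

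*(b) If $\xi$ is bounded, so are $z$ and $b$.*

*(c) Let $\omega=\infty$. If $\xi(t)\to0$, or if $\xi(t)=O(\lambda^{t/h})$, then the same holds for $e,\dots,e^{(r-1)}$.*

*Proof.* For $j<r$, variation of constants gives
$$
e_j(t)=\exp(-t/\varepsilon)e_j(0)+\frac1\varepsilon\int_0^t\exp\bigl(-(t-\tau)/\varepsilon\bigr)e_{j+1}(\tau)\,d\tau .
$$
Downward induction on $j$ and Definition 1(b) yield (b). The same induction yields (c), because the decay rate of $\lambda^{t/h}$ is $\frac nH\log\frac n{n-1}<\frac2H\le\frac1\varepsilon$.

For (a), let $\psi$ be finite and suppose $\|e_{j+1}\|<\psi_{j+1}$. With $\theta=1/\varepsilon-\kappa$, we have $\psi_{j+1}=\varepsilon\theta\psi_j$. Also $\psi_j(\tau)\le\exp(\kappa(t-\tau))\psi_j(t)$ for $\tau\le t$. Hence
$$
\|e_j(t)\|<\psi_j(t)\Bigl(\exp(-\theta t)+\theta\int_0^t\exp(-\theta(t-\tau))\,d\tau\Bigr)=\psi_j(t).\qquad\square
$$

### 3.2 Funnel feedback

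The feedback with *pair* $(c,T)\in\mathbb R_{>0}\times(0,H]$, *started at* $t'$, is
$$
u=N(k)w,\qquad w=\frac{\xi}{\varphi},\qquad k=\frac{2c}{1-\|w\|^2},\qquad\varphi(t)=c\,(T-(t-t')).\tag{4}
$$
This is the law of [1, 5] with the gain function $\alpha_c(s)=2c/(1-s)$. Other gain functions are discussed after Theorem 10. Part (a) of the next lemma adapts [5, Thm. 3.1].

**Lemma 3.** *Consider a system in $\mathcal S^r_N$.*

*(a) Let a solution on $[0,t']$ satisfy $\|\xi(t')\|<cT$. Then it can be continued under (4). Every maximal continuation exists on $[t',t'+T)$, satisfies $\|\xi\|<\varphi$, has bounded input, and extends continuously to $t'+T$ with $\xi(t'+T)=0$.*

*(b) Let a solution on $[0,\infty)$ consist of consecutive pieces, each governed by a feedback (4). If the gains $k$ at the starting times of the pieces are bounded, then $u$ is bounded.*

*Proof.* *Step 1: A barrier for the gain.* Suppose that, on one piece, $z$ stays in a compact set $K$, $\|b\|\le\bar b$, and the starting gain is at most $\bar k$. Then $2c\le\bar k$. The function $\chi_K\circ N$ is continuous and unbounded above. So there are $k_2>k_1>\bar k/(1-\nu^2)$ with
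$$
\varepsilon^{r-1}\chi_K(N(k))>\bar b+\bar k\quad\text{for }k\in[k_1,k_2].
$$
If $k(t)\in[k_1,k_2]$, then $\|w(t)\|\ge\nu$. Taking $v=-w$ in Definition 1, we obtain for almost all such $t$
$$
\frac\varphi2\frac{d}{dt}\|w\|^2=\langle w,\dot\xi\rangle+c\|w\|^2\le-\varepsilon^{r-1}\chi_K(N(k))+\bar b+c<0 .
$$
Thus $k$ cannot cross $[k_1,k_2]$ upwards, and $\|u\|\le\max_{[0,k_2]}|N|$.

*Step 2: Conclusion.* For (a), Carathéodory's theorem applies on the domain $\{t<t'+T,\ \|\xi\|<\varphi\}$. Along a maximal continuation $\xi$ is bounded, so Lemma 2(b) and Step 1 apply. The state and its derivative are bounded, and $\|w\|$ stays away from $1$. The solution therefore reaches $t'+T$, where $\varphi$ vanishes.

For (b), $\|\xi\|\le cT\le\bar kH/2$ on every piece. By Lemma 2(b), the same $K$, $\bar b$ and $k_2$ serve for all pieces. $\square$

### 3.3 Safeguarded MPFC

Let $Q,R$ be symmetric and positive semidefinite, and let $\ell(\xi,u)=\langle\xi,Q\xi\rangle+\langle u,Ru\rangle$.

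A *model* is a system $\dot\zeta=f_{\rm M}(\zeta,u)$ in $\mathcal S^1_{N_{\rm M}}$ with $f_{\rm M}(0,0)=0$. It is used to predict $\xi$ and need not resemble the plant. Its function $N_{\rm M}$ may differ from $N$.

For $\|\hat\xi\|<cT$, apply (4) to the model, with $\zeta,N_{\rm M}$ in place of $\xi,N$, with $t'=0$ and with $\zeta(0)=\hat\xi$. If there are several solutions, fix one. Following [1], define
$$
\begin{aligned}
\mathcal F(t,\hat\xi)&=\{(c,T)\in\mathbb R_{>0}\times(0,H]\mid \|\hat\xi\|<cT,\ \ c(T-\tau)\le\psi_r(t+\tau)\ \ \forall\tau\in[0,T)\},\\
J(\hat\xi,c,T)&=c+\int_0^T\ell(\zeta,u)\,d\tau,\qquad V(t,\hat\xi)=\inf_{(c,T)\in\mathcal F(t,\hat\xi)}J(\hat\xi,c,T).
\end{aligned}
$$
The cost $J$ is finite by Lemma 3(a).

**Definition 4 (Regular model).** A model is *regular* if $N_{\rm M}(k)=k$ and $f_{\rm M}(\zeta,u)=F(\zeta)-G(\zeta)u$, where $F,G$ are locally Lipschitz, $F(0)=0$, and $\langle v,G(\zeta)v\rangle>0$ for all $\zeta$ and all $v\ne0$.

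A regular model may be used even when the control direction of the plant is unknown.

Let $a_0=\|\xi(0)\|$ if $\xi(0)\neq0$, and let $a_0>0$ be arbitrary otherwise. Write
$$
\xi_i=\xi(t_i),\qquad a_i=\max\{\|\xi_i\|,\lambda^ia_0\}.
$$

**Algorithm 5 (Safeguarded MPFC).** The algorithm uses tolerances $\delta_i>0$ and a budget $B\in[0,\infty)$, which may be fixed after the first optimization. An alarm is initially off. For $i=0,1,2,\dots$:

1. *Optimize.* If $\xi_i=0$, put $\hat c_i=T_i=0$. Otherwise choose $(\hat c_i,T_i)\in\mathcal F(t_i,\xi_i)$ with
$$
J(\xi_i,\hat c_i,T_i)\le V(t_i,\xi_i)+\delta_i\tag{5}
$$
and, if $i\ge1$ and $T_{i-1}>h$, with
$$
J(\xi_i,\hat c_i,T_i)\le J(\xi_i,c_{i-1},T_{i-1}-h).\tag{6}
$$
2. *Safeguard.* If $\hat c_i+\int_0^{t_i}\ell(\xi,u)\,dt>B$, switch the alarm on permanently. If the alarm is on and $\hat c_iT_i>(1+\frac1n)\|\xi_i\|$, *clip* the slope to $c_i=(1+\frac1n)\|\xi_i\|/T_i$. Otherwise put $c_i=\hat c_i$.
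3. *Apply.* On $[t_i,t_i+\min\{T_i,h\})$, use (4) with the pair $(c_i,T_i)$ started at $t_i$.
4. *Hold.* If $T_i<h$, use (4) on $[t_i+T_i,t_{i+1})$ with the pair $(c_i^\circ,H)$ started at $t_i+T_i$, where
$$
c_i^\circ H=\min\Bigl\{\lambda^{i+1}a_0,\ \min_{[t_i,t_{i+1}]}\psi_r\Bigr\}.
$$

A *run* is any sequence of admissible choices together with a corresponding solution.

The *nominal case* is the setting of [1]: $r=1$, $y_{\rm ref}=0$, plant and model coincide, and $N=N_{\rm M}$. As is implicit there, closed-loop solutions are then taken to be unique, or to be selected consistently in plant and prediction, with the output remaining at zero once it arrives there.

## 4 Main Results

Theorem 6 establishes feasibility and shows that Algorithm 5 reproduces the nominal closed loop of [1]. Three lemmas then lead to the convergence result, Theorem 10. Throughout, the plant is any system in $\mathcal S^r_N$, and $y_{\rm ref}$ and $\psi$ are as in Section 2.

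**Theorem 6.** *(a) For every model, Algorithm 5 is initially and recursively feasible. Every run is global and satisfies $\|e(t)\|<\psi(t)$ for all $t\ge0$. If $c_iT_i\le(1+\mu)\|\xi_i\|$ for some $\mu\ge0$, then*
$$
\max_{[t_i,t_{i+1}]}\|\xi\|\le(1+\mu)a_i,\qquad a_{i+1}\le\lambda(1+\mu)a_i.\tag{7}
$$

*(b) In the nominal case, let $B$ be at least the cost $J$ of the first chosen pair. Then the alarm stays off, and the trajectories $(y,u)$ are exactly those of [1, Alg. 4] with $\hat V_H=V+\delta_i$.*

*Proof.* *Step 1: Feasibility.* Suppose $\|\xi_i\|<\psi_r(t_i)$, which holds for $i=0$. Let $\xi_i\ne0$ and pick a finite $\bar s\in(\|\xi_i\|,\psi_r(t_i))$. For small $T>0$ we have $\psi_r>\bar s$ on $[t_i,t_i+T]$, so $(\bar s/T,T)\in\mathcal F(t_i,\xi_i)$. Hence some pair satisfies (5).

If $i\ge1$ and $T_{i-1}>h$, the shifted pair $(c_{i-1},T_{i-1}-h)$ is feasible by Lemma 3(a). The cheaper of these two pairs satisfies both (5) and (6). Clipping lowers the slope and keeps $c_iT_i>\|\xi_i\|$, so it preserves feasibility.

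*Step 2: The closed loop.* Lemma 3(a) applies to the third step of the algorithm. It also applies to the fourth, which starts from $\xi=0$. Thus the solution exists on $[t_i,t_{i+1}]$ and satisfies $\|\xi\|<\psi_r$ there. Induction and Lemma 2(a) give the first assertions. Since $T_i-h\le\lambda T_i$,
$$
\max_{[t_i,t_{i+1}]}\|\xi\|\le\max\{c_iT_i,\lambda^{i+1}a_0\},\qquad \|\xi_{i+1}\|\le\lambda\max\{c_iT_i,\lambda^ia_0\}.
$$
This implies (7).

*Step 3: The nominal case.* Let $J_i=J(\xi_i,\hat c_i,T_i)$, with $J_i=0$ if $\xi_i=0$. As in [1, Lem. 6], we show inductively that
$$
J_i+\int_0^{t_i}\ell\,dt\le J_0 .
$$
If this holds up to index $i$, the alarm is still off, because $\hat c_i\le J_i$. The hold step produces $y=0$ and $u=0$. If $\xi_{i+1}\neq0$, then $T_i>h$, and (6) gives $J_{i+1}\le J_i-\int_{t_i}^{t_{i+1}}\ell\,dt$. If $\xi_{i+1}=0$, this inequality holds because $J_{i+1}=0$.

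So no clipping occurs. Until the output reaches zero, (5) and (6) are the selection rule of [1, Alg. 4]. Afterwards both algorithms give $y=0$ and $u=0$. $\square$

The following condition replaces the assumption $Q\succ0$.

> **(W)** Either $Q\succ0$, or $Q+R\succ0$ and $N$ vanishes identically on no interval of positive length.

For $N(k)=\pm k$ and $N(k)=k\cos k$, it is equivalent to $Q+R\succ0$.

**Lemma 7.** *Assume (W). If a run satisfies $c_i\le B$ for all $i$ and $\int_0^\infty\ell(\xi,u)\,dt<\infty$, then $\xi(t)\to0$.*

*Proof.* For $\tau\in[0,h]$, put $\varphi_i(\tau)=c_i\max\{T_i-\tau,0\}$. Let $p_i(\tau)=\|\xi(t_i+\tau)\|$ for $\tau\le T_i$, and $p_i(\tau)=0$ otherwise. These functions are absolutely continuous, and
$$
p_i(0)=\|\xi_i\|,\qquad p_i\le\varphi_i\le BH,\qquad\|\xi(t_i+\tau)\|\le p_i(\tau)+\lambda^{i+1}a_0 .\tag{8}
$$
In particular, $z$ and $b$ are bounded by Lemma 2(b).

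*Step 1: The family $(p_i)$ is equicontinuous.* Fix $\vartheta\in(0,1)$. Where $p_i<\vartheta\varphi_i$, the gain is at most $2B/(1-\vartheta^2)$. By (3), $|\dot p_i|\le M_\vartheta$ almost everywhere on this set, with $M_\vartheta$ independent of $i$. Hence $\min\{p_i,\vartheta\varphi_i\}$ has Lipschitz constant at most $\max\{M_\vartheta,B\}$. This function differs from $p_i$ by at most $(1-\vartheta)BH$. Since $\vartheta$ is arbitrary, the claim follows.

*Step 2: Every uniform limit $p$ of a subsequence satisfies*
$$
p(\tau)\le(1-\tau/H)\,p(0),\qquad\tau\in[0,h].\tag{9}
$$
Pass to a further subsequence along which $(c_i,T_i)\to(c,T)\in[0,B]\times[0,H]$. Then $p\le\varphi:=c\max\{T-\cdot\,,0\}$. We may assume $cT>0$, since otherwise $p=0$.

The ratio $p/\varphi$ is continuous on the interval $I=\{\tau\in[0,h]\mid\varphi(\tau)>0\}$. Let $U\subseteq I$ be the relatively open set on which $0<p/\varphi<1$. On $U$, the gains converge pointwise to $k=2c/(1-p^2/\varphi^2)$. By (4), the input is a scalar multiple of $\xi$. Since $\int_{t_i}^{t_{i+1}}\ell\,dt\to0$, Fatou's lemma gives
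$$
\int_U p^2\,\lambda_{\min}\Bigl(Q+\frac{N(k)^2}{\varphi^2}R\Bigr)d\tau=0 .
$$
The integrand is continuous and nonnegative, so it vanishes on $U$. If $Q\succ0$, then $U$ is empty. If $Q+R\succ0$, then $N(k)=0$ on $U$.

Suppose that $p/\varphi$ were not constant on $I$. Its range would contain an open subinterval of $(0,1)$, so $k(U)$ would contain an interval of positive length. This contradicts (W). Hence $p$ is a constant multiple of $\varphi$, and (9) follows from $T\le H$.

*Step 3: Convergence.* Let $\bar a=\limsup\|\xi_i\|$. Choose a subsequence along which $\|\xi_{i+1}\|\to\bar a$ and, by the Arzelà–Ascoli theorem, $p_i\to p$ uniformly. Then (8) and (9) give
$$
\bar a\le p(h)\le\lambda p(0)\le\lambda\bar a,
$$
so $\bar a=0$. By (9), every subsequential limit of $(p_i)$ is zero. Thus $p_i\to0$ uniformly, and (8) finishes the proof. $\square$

We now analyse the optimization problem. In the next two lemmas, the constants, including those in $O(\cdot)$, depend only on the model, $Q$, $R$, $H$ and, where they occur, $D$ and $\inf\psi_r$. They do not depend on the plant or on $n$. For a regular model and $\hat\xi\ne0$, let
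$$
\beta=\beta(\hat\xi)=\frac{\langle\hat\xi,R\hat\xi\rangle}{\langle\hat\xi,G(\hat\xi)\hat\xi\rangle}.
$$
For $\|\hat\xi\|\le1$, this quantity is nonnegative and bounded. It is bounded away from zero if $R\succ0$.

**Lemma 8.** *Let the model be regular. For $0<\|\hat\xi\|<cT\le1$ and $T\le H$, put $\Delta_0=1-\|\hat\xi\|^2/(cT)^2$. Then*
$$
J(\hat\xi,c,T)=c+c^2T\bigl(\beta\log(1/\Delta_0)+O(1)\bigr).
$$

*Proof.* *Step 1: Rescaling.* The prediction $\zeta$ stays in the unit ball. There $F$ and $G$ are Lipschitz, and $\langle v,Gv\rangle\ge\gamma\|v\|^2$ for some $\gamma>0$. Put
$$
w=\zeta/\varphi,\qquad\Delta=1-\|w\|^2,\qquad\sigma=\log\frac T{T-\tau}.
$$
Then $u=2cw/\Delta$ and $\zeta=cT\exp(-\sigma)w$. With primes denoting $d/d\sigma$ and $q=w+F(\zeta)/c$,
$$
w'=q-\frac2\Delta G(\zeta)w,\qquad \Delta\Delta'=4\langle w,G(\zeta)w\rangle-2\Delta\langle w,q\rangle.\tag{10}
$$
Since $F(0)=0$ and $T\le H$, we have $\|q\|\le C_1\|w\|$ for a constant $C_1\ge1$. Let $\Delta_*=\min\{1/2,\gamma/C_1\}$. Then
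$$
\Delta\Delta'\ge\|w\|^2(4\gamma-2C_1\Delta)\ge\gamma\qquad\text{whenever }\Delta\le\Delta_* .\tag{11}
$$
So $\Delta$ increases strictly while it is below $\Delta_*$, reaches $[\Delta_*,1]$ at a finite value of $\sigma$, and remains there.

*Step 2: Terms of order $c^2T$.* The output cost is at most $\|Q\|H^2c^2T$. While $\Delta\ge\Delta_*$, we have $\|u\|\le2c/\Delta_*$, so this phase contributes $O(c^2T)$ to the input cost. If $\Delta_0\ge\Delta_*$, then $\log(1/\Delta_0)=O(1)$ and the proof is complete.

*Step 3: The initial layer.* Let $\Delta_0<\Delta_*$, and use $\Delta\in[\Delta_0,\Delta_*]$ as the independent variable. By (10) and (11), $d\sigma/d\Delta\le\Delta/\gamma$ and $dw/d\Delta=O(1)$. Therefore $\sigma$, $w-w(0)$ and $\zeta-\hat\xi$ are all $O(\Delta)$. Since $d\tau=T\exp(-\sigma)\,d\sigma$, the input cost of this phase is
$$
c^2T\int_{\Delta_0}^{\Delta_*}\frac{4\exp(-\sigma)\langle w,Rw\rangle}{\Delta\Delta'}\,\frac{d\Delta}\Delta .
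$$
In the first fraction, the numerator is $4\langle w(0),Rw(0)\rangle+O(\Delta)$. The denominator is at least $\gamma$ and equals $4\langle w(0),G(\hat\xi)w(0)\rangle+O(\Delta)$, where $\|w(0)\|^2\ge1/2$. The fraction is thus $\beta+O(\Delta)$, and the integral is $\beta\log(1/\Delta_0)+O(1)$. $\square$

The quantitative statements use the following condition.

> **(A)** We have $\inf\psi>0$. There is $D>0$ with $\delta_i\le D\|\xi_i\|^2$ whenever $\xi_i\ne0$. The model is regular, or $R=0$.

Exact minimizers meet the accuracy requirement for every $D$.

**Lemma 9.** *Assume (A). There are $C_0\ge1$ and $\rho_0>0$ with the following property. Let $t\ge0$ and $0<s=\|\hat\xi\|\le\rho_0$. Let $(c,T)\in\mathcal F(t,\hat\xi)$ satisfy $J(\hat\xi,c,T)\le V(t,\hat\xi)+Ds^2$, and write $cT=(1+\mu)s$. Then*
$$
Hc\le s+s^{3/2}\le2s,\qquad T>H/2,\qquad 0<\mu\le\min\{1,C_0s\}.\tag{12}
$$
*If $R\succ0$, then also*
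$$
\mu\ge s/C_0,\qquad HV(t,\hat\xi)=s+\beta s^2\log(1/s)+O(s^2).\tag{13}
$$

*Proof.* Take $\rho_0\le\frac12\min\{1,\inf\psi_r\}$, to be decreased as needed. The test pair $\bigl((s+s^2)/H,\,H\bigr)$ is then feasible.

If $R=0$, the running cost of the test pair is at most $4\|Q\|Hs^2$. Hence the given pair satisfies $(1+\mu)s\le Hc\le HJ\le s+O(s^2)$, which implies (12).

Now let the model be regular. For any pair with $cT=(1+\mu)s$ and $0<\mu\le1$,
$$
\Delta_0=\frac{\mu(2+\mu)}{(1+\mu)^2}\in[\mu/2,\,2\mu].\tag{14}
$$
For such a pair, Lemma 8 gives
$$
HJ=Hc+Hc^2T\bigl(\beta\log(1/\mu)+O(1)\bigr).\tag{15}
$$
Applying this to the test pair, we see that the given pair satisfies
$$
Hc\le HJ\le s+\beta s^2\log(1/s)+O(s^2).\tag{16}
$$
For small $\rho_0$, the right-hand side is at most $s+s^{3/2}\le2s$. Since $cT>s$, it follows that $T>H/2$, $\mu\le1$ and $s^2\le Hc^2T\le4s^2$.

So (15) applies to the given pair as well. Put $X=\mu/s$ and use $Hc\ge(1+\mu)s$ to obtain
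$$
HJ\ge s+\beta s^2\log(1/s)+s^2(X-\beta\log X)-O(s^2).\tag{17}
$$
By (16) and (17), $X-\beta\log X$ is bounded above by a constant. As $\beta$ is bounded, so is $X$. This proves (12).

If $R\succ0$, then $\beta$ is bounded away from zero, and hence so is $X$. Finally, a pair with $V\le J\le V+Ds^2$ always exists, so (16) and (17) give the expansion of $V$. $\square$

**Theorem 10.** *Consider any plant in $\mathcal S^r_N$, any model, and any run of Algorithm 5.*

*(i) If (W) holds, then $e^{(j)}(t)\to0$ for $j=0,\dots,r-1$. In particular, the objective (2) is achieved.*

*(ii) If (W) and (A) hold, then clipping occurs only finitely often, and*
$$
e^{(j)}(t)=O\bigl((1-h/H)^{t/h}\bigr),\qquad j=0,\dots,r-1,
$$
*with a constant that may depend on the run.*

*(iii) If (W) and (A) hold and $R\succ0$, then $u\in L^\infty(\mathbb R_{\ge0};\mathbb R^m)$.*

*(iv) Assume only (A). There is $\rho>0$, depending only on the model, $Q$, $R$, $H$, $D$ and $\inf\psi_r$, with the following property. If $a_0\le\rho\,h/H$, then clipping never occurs, and*
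$$
\|\xi(t)\|\le3\,(1-h/H)^i\,a_0\qquad\text{for all }t\in[t_i,t_{i+1}],\ i\ge0 .
$$

*Proof.* *Step 1: Convergence.* If the alarm never goes on, then $c_i\le B$ for all $i$ and $\int_0^\infty\ell\,dt\le B$. Lemma 7 gives $\xi(t)\to0$.

If the alarm goes on, then $c_iT_i\le(1+1/n)\|\xi_i\|$ from that step onwards. By (7), $a_{i+1}\le(1-n^{-2})a_i$, and again $\xi(t)\to0$. Lemma 2(c) proves (i).

*Step 2: Contraction near zero.* Assume (A), and put $\rho=\min\{\rho_0,1/(2C_0)\}$. Suppose that $a_i\le\rho/n$. By (12),
$$
\hat c_iT_i\le(1+C_0a_i)\|\xi_i\|\le\Bigl(1+\frac1{2n}\Bigr)\|\xi_i\| ,
$$
which is also true if $\xi_i=0$. So there is no clipping at step $i$, and (7) yields
$$
a_{i+1}\le\lambda(1+C_0a_i)a_i\le\Bigl(1-\frac1{2n}\Bigr)a_i .
$$
If $a_l\le\rho/n$ for some $l$, these statements therefore hold for all $i\ge l$. Consequently
$$
\sum_{i\ge l}C_0a_i\le2nC_0a_l\le1,\qquad\prod_{i\ge l}(1+C_0a_i)<3 .
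$$
Using (7) once more,
$$
\|\xi(t)\|\le3\lambda^{i-l}a_l\qquad\text{for }t\in[t_i,t_{i+1}],\ i\ge l .
$$
The case $l=0$ is (iv). Under (W), Step 1 gives $a_i\to0$, so a suitable $l$ exists. Lemma 2(c) then proves (ii).

*Step 3: The input.* Let $i\ge l$ and $s=\|\xi_i\|>0$, and write $c_iT_i=(1+\mu)s$. The starting gain is $k(t_i)=2c_i/\Delta_0$. By (12) and (14),
$$
\frac s{H\mu}\le k(t_i)\le\frac{8s}{H\mu}.\tag{18}
$$
If $R\succ0$, then (13) gives $k(t_i)\le8C_0/H$. Each hold step starts with gain $2c_i^\circ\le2a_0/H$. Only finitely many other pieces occur, so Lemma 3(b) proves (iii). $\square$

By Theorem 6(b), all four statements apply to the unmodified algorithm of [1] in the nominal case. There, statement (i) with $Q\succ0$ is [1, Thm. 8].

In [1], the gain $\alpha_c$ may be any continuous bijection $[0,1)\to[2c,\infty)$. For $Q\succ0$, Theorems 6 and 10(i) remain valid for such gains if $\sup_{0<c\le B}\alpha_c(s)<\infty$ for each $s<1$, a bound that the proof in [1] also needs. To see this, choose $k_1>\max\{\bar k,\alpha_c(\nu^2)\}$ in Lemma 3(a). In Lemma 7, bound the gain in Step 1 by $\sup_{c\le B}\alpha_c(\vartheta^2)$, and note that $Q\succ0$ forces $p=0$ in Step 2.

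## 5 Examples

In this section $r=1$, $y_{\rm ref}=0$ and $\psi\equiv\infty$, so that $\xi=y$.

The simulation in [1] uses the regular model $\dot y=(y_1^2+y_1,\ y_2^2+y_1)^\top-u$, with $Q=I$, $R=0.2I$, $N(k)=k$, $H=5$ and $h=0.25$. If $\delta_i\le D\|y(t_i)\|^2$, Theorem 10 shows that its input is bounded and that $y(t)=O(0.95^{4t})$. Both conclusions persist when Algorithm 5, with this model, controls any other two-output plant in $\mathcal S^1_N$.

The following examples show that Theorem 10 is sharp in four respects.

**Example 11 (Condition (W) is necessary, even in the nominal case).** Let $N$ be locally Lipschitz. It must be unbounded for $\mathcal S^1_N$ to be nonempty. We assume it is unbounded above; otherwise, reverse the sign of the right-hand side of the plant below.

If (W) fails, there is a unit vector $v$ with $Qv=0$ such that $Rv=0$ or $N$ vanishes on an interval $[k_1,k_2]$ with $0<k_1<k_2$. Take $c=1$ in the first case and $c=k_1/2$ in the second. Let $y^0=\theta v$ with $0<\theta<c(H-h)$.

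Evaluate (4) with the pair $(c,H)$ along the constant output $y^0$ on $[0,h]$. In the second case, choose $\theta$ so small that $k\le k_2$ there. In both cases $\ell(y^0,u)=0$ on $[0,h]$.

Choose $\bar u>\max_{[0,h]}\|u\|$, and take
$$
\dot y=-\max\{\|u\|-\bar u,0\}\,u
$$
as both plant and model. This system lies in $\mathcal S^1_N$, and its output stays at $y^0$ on $[0,h]$. Hence $J(y^0,c,H)=J(y^0,c,H-h)$. With $\delta_i=J(y^0,c,H)$ and $B\ge J(y^0,c,H)$, the constant choice $(c,H)$ is a run, and $y\equiv y^0\neq0$.

In the remaining examples, $N(k)=k$.

**Example 12 (The rate is attained).** Assume (A). Take the plant $\dot y=v-u$ with $\|v\|=1$, and $y(0)=a_0v$ with $0<a_0\le\rho/n$. Theorem 10(iv) applies, and $T_i>h$ by (12). The output stays on the open ray through $v$, so we may treat $w$ as a scalar in $(0,1)$.

We have $\varphi\dot w=1-kw+cw>0$ whenever $k\le1$. Also $k(t_i)\ge1/(C_0H)$ by (12) and (18). Hence $k\ge\min\{1,1/(C_0H)\}$ at all times.

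Let $s=\|y(t_i)\|$. At the end of step $i$,
$$
w\ge w^2=1-\frac{2c_i}k\ge1-O(s),\qquad \varphi=c_iT_i-c_ih\ge s-\frac{s+s^{3/2}}n\ge\lambda s\,(1-\sqrt s).
$$
Thus $\|y(t_{i+1})\|\ge\lambda s\,(1-O(\sqrt s))$. Since $\sum_i\|y(t_i)\|^{1/2}<\infty$, every run satisfies
$$
\liminf_{i\to\infty}\lambda^{-i}\|y(t_i)\|>0 .
$$

**Example 13 (The safeguard is needed, and the order $h/H$ is optimal).** Assume (A) and $R\succ0$, and omit the safeguard. Let $n\ge8C_0/\rho_0$ and $s_*=4C_0/n$.

If $s=\|y(t_i)\|\in[s_*,2s_*]$, then Lemma 9 gives $c_i\le4s_*/H$ and, throughout step $i$,
$$
\varphi\ge c_iT_i-c_ih\ge s\Bigl(1+\frac s{C_0}-\frac2n\Bigr)\ge s_*\Bigl(1+\frac2n\Bigr).
$$
So at any time of this step at which $\|y\|=s_*$,
$$
\|u\|\le\bar u:=\frac{8s_*/H}{1-(1+2/n)^{-2}} .
$$
Take the plant
$$
\dot y=\Lambda\,(4s_*^2-\|y\|^2)\,y-u,\qquad 3\Lambda s_*^3>\bar u,
$$
which belongs to the class considered in [1]. It satisfies $\frac d{dt}\|y\|=\Lambda(4s_*^2-\|y\|^2)\|y\|-\|u\|$. This derivative is positive at $\|y\|=s_*$ and negative at $\|y\|=2s_*$.

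By induction, every run with $\|y(0)\|=s_*=4C_0h/H$ satisfies $\|y(t)\|\ge s_*$ for all $t$. Thus [1, Thm. 8] does not extend to wrong models, even for $Q\succ0$ and arbitrarily accurate optimization. Without the safeguard, the radius of attraction common to all plants has exact order $h/H$ as $h\to0$ with $H$ fixed.

**Example 14 (A quadratic gap is needed for a bounded input).** Let $R\succ0$, and let plant and model be $\dot y=-u$. Allow $\delta_i=M(s)s^2$ with $s=\|y(t_i)\|$, where $M(s)\to\infty$ as $s\to0$. Decreasing $M$ only removes runs, so we may assume $1\le M(s)\le1/s$ for small $s$.

At each step choose $T_i=H$ and $\hat c_iH=(1+\mu)s$ with $\mu=s/M(s)$. By (15) and the expansion of $V$ in (13),
$$
H(J-V)=s^2\bigl(\beta\log M(s)+O(1)\bigr),\qquad HJ=s+o(s).
$$
For small $s$, the first relation gives (5). The second gives (6), because the shifted pair costs at least $c_{i-1}>s/(H-h)$.

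For small $y(0)\ne0$ we have $\mu\le1/n$, so there is no clipping, and (7) shows that $y(t_i)$ remains small and tends to zero. By uniqueness, $y(t_i)\neq0$. However, (14) gives
$$
\|u(t_i)\|\ge\frac{M(\|y(t_i)\|)}{2H}\to\infty .
$$
Since $u$ is right-continuous, it is not essentially bounded. The hypotheses of [1, Thm. 8] alone therefore do not bound the input.

## 6 Conclusion and Outlook

A cost monitor that is inactive for exact models makes MPFC convergent on the whole class $\mathcal S^r_N$, under the sharp weight condition (W) and with only two decision variables. Under (A), clipping stops after finitely many steps. From then on, the optimization itself yields the optimal worst-case rate and, if $R\succ0$, a bounded input.

For $r\ge2$, the scheme requires measured output derivatives, and both the model and the stage cost refer to the auxiliary error $\xi$. The input bound depends on the plant and on the run. Predictions with higher-order models, prescribed input constraints and measurement noise are not treated here.

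## References

[1] J. Göbel, D. Dennstädt, L. Lanza, K. Worthmann, T. Berger, and T. Damm, "On model predictive funnel control with equilibrium endpoint constraints," arXiv:2505.20090, 2025.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[3] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, pp. 151–194, 2021.

[4] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. 58th IEEE Conf. Decision and Control*, 2019, pp. 4228–4233.

[5] L. Lanza, "Exact output tracking in prescribed finite time via funnel control," *Automatica*, vol. 170, 111873, 2024.

[6] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optim. Theory Appl.*, vol. 57, pp. 265–293, 1988.

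[7] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[8] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," *IEEE Trans. Autom. Control*, 2025.

[9] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[10] T. Berger, D. Dennstädt, L. Lanza, and K. Worthmann, "Robust funnel model predictive control for output tracking with prescribed performance," arXiv:2302.01754, 2023.

[11] D. Dennstädt, *Model Predictive Control for Output Tracking with Prescribed Performance*, doctoral dissertation, arXiv:2602.22458, 2026.

[12] D. Chowdhury and H. K. Khalil, "Funnel control for nonlinear systems with arbitrary relative degree using high-gain observers," *Automatica*, vol. 105, 2019.

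[13] T. Berger and D. Dennstädt, "Funnel MPC for nonlinear systems with arbitrary relative degree," *Automatica*, vol. 167, 2024.

[14] S. L. de Oliveira Kothare and M. Morari, "Contractive model predictive control for constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.
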